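# Sampling Random Arborescences in Nearly Linear Time by Regenerative Splicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random spanning trees of undirected graphs can be sampled in nearly linear time. For their directed counterparts, arborescences, the general methods either invert a dense matrix or run a random walk for at least its hitting time. Both can take quadratic time on sparse Eulerian graphs. We present ASRS, an algorithm that cuts independent walks at regeneration states and splices the pieces into an arborescence, without writing the walks down.

Suppose the graph has $m$ arcs and the walk reaches the root in expected time at most $\tau$. We prove that ASRS samples within total variation distance $\delta$ in time $m\cdot\mathrm{polylog}(m\tau/\delta)$. This is nearly linear for every Eulerian digraph with polynomially bounded integer weights, and it gives a nearly linear time sampler for directed Euler tours.

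## I. Introduction

Many sampling tasks on networks have the following form. We are given a directed graph with $n$ vertices, $m$ weighted arcs and a root $r$. An *arborescence* selects one outgoing arc at each vertex other than $r$, so that every vertex leads to $r$. The task is to draw one with probability proportional to the product of its weights. Random spanning trees, loop-erased walks and random Euler tours all reduce to this task.

The undirected case can be solved in nearly linear time [5]. That method uses the fact that spanning trees are the bases of a matroid, which fails for arborescences. In the directed case, the best bounds we know are $O(n^\omega)$ arithmetic operations [3], where $\omega$ is the matrix multiplication exponent, and the running time of Wilson's algorithm [4], which is at least the hitting time $\tau$. In the worst case both are at least quadratic, even on unweighted Eulerian graphs of bounded degree.

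We give an algorithm, ASRS (Arborescence Sampling by Regenerative Splicing), whose running time is nearly linear in $m$ and polylogarithmic in $\tau$. It therefore takes nearly linear time on every family of graphs on which Wilson's algorithm takes polynomial time.

The splicing step resembles an idea that Gai, Krishnamachari and Liu [1] used for combinatorial bandits. Their policy observes a Markov chain through many different arms that contain it. It cuts the observations at a fixed state of the chain. By the strong Markov property, pieces from different arms can then be joined into one genuine sample path. We splice walks that share a vertex. Each walk is cut at its first visit to the vertex, and all of them are joined to a continuation taken from one. Their policy keeps the regenerative cycles and discards the rest, whereas ASRS discards the cycles.

Section II reviews earlier work and Section III fixes the model. Section IV describes ASRS, and Section V proves its guarantees. Section VI gives two applications, and Section VII concludes.

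## II. Related Work

We group earlier work by method: a) determinants, b) random walks and Markov chains, and c) regeneration.

### A. Determinants

Colbourn, Myrvold and Neufeld [3] sample arborescences in matrix multiplication time. Anari, Hu, Saberi and Schild [6] obtain polylogarithmic parallel time with polynomial work. For undirected graphs, Durfee, Peebles, Peng and Rao [7] lift a random spanning tree of a Schur complement back to the original graph. Our Lemma 2 is a directed relative of their lifting step, and it acts on whole paths.

### B. Random walks and Markov chains

Aldous [8] and Broder [9] sample a spanning tree within the cover time. Kandel *et al.* [10] treat Eulerian digraphs in this way. Wilson [4] handles all digraphs with loop-erased walks.

On undirected graphs, Laplacian solvers have been used to skip parts of the Aldous–Broder walk. This gave times $\tilde O(m\sqrt n)$ [11], $\tilde O(m^{4/3})$ [12] and $m^{1+o(1)}$ [13]. Our cores and halos are modelled on the cores and shortcutters of Schild [13]. His construction rests on electrical flows, while ours needs no reversibility.

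Anari *et al.* [5] reach nearly linear time for undirected graphs with a Markov chain on trees. For directed Euler tours, Anari [14] obtains time $\tilde O(m^{3/2})$ with a Markov chain on tours.

### C. Regeneration

Tekin and Liu [2] use regenerative cycles to learn restless Markov chains, and [1] pools such cycles across overlapping arms. For a single walk, Cao [15] shows that one may first erase the loops at a subset of the states without changing the law of the loop-erased walk. We need a statement of this kind for a whole arborescence, together with an order of the vertices in which it can be applied cheaply.

## III. Problem Formulation

Let $(V,E)$ be a digraph without loops or parallel arcs, with positive weights $w$, in which $r$ is reachable from every vertex. Vertices carry fixed, ordered labels. For $u\ne r$, let $P(u,v)=w(u,v)/\sum_y w(u,y)$. The target law gives an arborescence a probability proportional to the product of $P$ over its arcs. Let $\tau$ be the largest expected time for the walk $P$ to reach $r$.

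For $A\subseteq V\setminus\{r\}$, let $P_A$ be the restriction of $P$ to $A$ and let $G_A=(I-P_A)^{-1}$, extended by zero outside $A$. Thus $G_A(x,y)$ is the expected number of visits to $y$, starting from $x$, before the walk leaves $A$. Its row sums are at most $\tau$. Let $\mathrm{vol}(A)$ be the number of arcs with tail in $A$.

Until Theorem 3 we assume that a number $N\ge\max\{n,m,\tau,1/\delta\}$ is given and exceeds a suitable absolute constant. The notation $\tilde O$ hides powers of $\log N$. "With high probability" (w.h.p.) means with failure probability at most $N^{-c}$, where $c$ can be made any constant by adjusting the other constants. Time is counted in arithmetic operations.

We use the directed Laplacian solver of [16], through the reductions in [17], [18], in the following form.

**Solver.** *Given $A$, a vector $b$ with $\|b\|_\infty\le1$, and $0<\xi\le1/N$, one can compute $G_Ab$ or $b^{\mathsf T}G_A$ with entrywise error at most $\xi$, with probability at least $1-\xi$, in time $\mathrm{vol}(A)\,\mathrm{polylog}(1/\xi)$.*

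We call this a *solve on $A$*. We always take $\log(1/\xi)=\tilde O(1)$.

A *path* has at least one arc and may repeat vertices. Its weight $P(\omega)$ is the product of $P$ over its arcs. Its *interior* consists of all positions except the first and the last.

Let $r\in Z$. A *$Z$-configuration* assigns to each $z\in Z\setminus\{r\}$ a path $\omega_z$ from $z$ to a vertex of $Z$, called the parent of $z$. The interiors must avoid $Z$, and the parents must form an arborescence on $Z$. Let $\nu_Z$ be the law on $Z$-configurations proportional to $\prod_zP(\omega_z)$. The only $\{r\}$-configuration is the empty one, and $\nu_V$ is the target law.

## IV. Algorithm Design

There are two obstacles to a fast algorithm.

(1) Wilson's algorithm spends its time on loops that are later erased, and it must trace a loop to learn that it can be erased.

(2) A solve can skip a long stretch of a walk, but one solve on the whole graph for each vertex already costs $nm$.

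We address the first by passing from $\nu_{\{r\}}$ to $\nu_V$ one vertex at a time, discarding cycles unseen. We address the second by confining each unseen stretch to a region, in such a way that the regions have small total volume.

**Splicing.** Suppose some path of a $Z$-configuration visits $v\notin Z$. Let $Y$ be the set of $z$ for which $\omega_z$ visits $v$. Call $z\in Y$ *free* if none of its proper ancestors is in $Y$. The *donor* is the free vertex with the smallest label. Each $\omega_z$ with $z\in Y$ has three sub-blocks:

- SB1 runs up to the first visit to $v$.
- SB2 consists of the regenerative cycles between the first and last visits to $v$.
- SB3 runs from the last visit to $v$ to the end.

The operation Splice$(v)$ replaces each such path by its SB1 and lets $\omega_v$ be the donor's SB3. The result is a $(Z\cup\{v\})$-configuration, because the donor's former parent reaches $r$ without meeting $Y$.

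To make $Y$ nonempty, we temporarily add to the graph and to $Z$ a *leaf* $v^*$, with $P(v^*,v)=1$ and no incoming arcs. No path can end at a leaf. Hence, under $\nu$, the path of a leaf is an independent walk stopped at $Z$, and adding or deleting leaves does not affect the law of the other paths.

**Levels, cores and halos.** Vertices are inserted in batches $F_0,\dots,F_{J-1}$, which are chosen in steps 1–2 of Algorithm 1. Table I gives the notation.

*Table I. Notation.*

| Symbol | Meaning |
|---|---|
| $Z_j$ | $\{r\}\cup F_0\cup\dots\cup F_{j-1}$ |
| $G_j$ | $G_{V\setminus Z_j}$ |
| $H_j(x,v)$ | $G_j(x,v)/G_j(v,v)$, the probability of reaching $v\notin Z_j$ from $x$ before $Z_j$ |
| $\mu_j(v)$ | $\sum_xH_j(x,v)$, which lies in $[1,n]$ |
| $\lambda$, $J$ | $\lceil\log_2n\rceil$ and $(\lambda+1)(\lambda+2)$ |
| $K$ | a large constant times $\log N$ |
| $\varepsilon$ | $1/(8KJ)$ |

Each $z\in F_j$ has a *core* $B_z$ and a *halo* $C_z$. Writing $H_j^{\min}(x,z)=\min\{H_j(x,z),H_j(z,x)\}$, these are subsets of $V\setminus Z_j$ with

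$$\{x:H_j^{\min}(x,z)\ge2\varepsilon\}\subseteq B_z\subseteq\{x:H_j^{\min}(x,z)\ge\varepsilon/2\},\tag{1}$$

$$\{x:H_j(x,z)\ge\varepsilon/4\}\subseteq C_z\subseteq\{x:H_j(x,z)\ge\varepsilon/16\}.\tag{2}$$

In particular, $z\in B_z\subseteq C_z$. In round $i$, the *anchor* of $x\notin Z_i$ is a vertex $z\in F_j$ with $x\in B_z$, where $j\ge i$ is as small as possible and ties are broken by label. An anchor exists because $x\in B_x$.

**Gaps.** A path is stored as a list of known vertices, called *markers*, separated by *gaps*. A gap $(a,A,b)$ stands for an unseen path from $a$ to $b$ whose interior lies in the *region* $A$. Let $g(a,A,b)$ be the total weight of such paths. One solve on $A$ computes it. The *bridge law* of the gap gives each such path probability $P(\omega)/g(a,A,b)$.

A gap with an empty region is a single arc and is left alone. In round $i$, the other gaps are refined by two operations.

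*Localize* divides a gap $(a,A,b)$ at its exits from halos. It first computes $h(x)=g(x,A,b)$ for all $x\in A$ with one solve. It then draws the first arc: the path ends at once with weight $P(a,b)$, or moves to a new marker $x\in A$ with weight $P(a,x)h(x)$. At a marker $x$ with anchor $z$, it sets $A'=A\cap C_z$ and makes one solve on $A'$. It then chooses among the following outcomes, in proportion to their weights:

- Finish with the gap $(x,A',b)$. This has weight $g(x,A',b)$.
- Create the gap $(x,A',x')$ for some $x'\in A\setminus C_z$, and continue from $x'$. This has weight $g(x,A',x')h(x')$.

The path of a new leaf is generated in the same way, but without conditioning. From a marker $x$ with anchor $z$, we create the gap $(x,C_z,x')$, $x'\notin C_z$, with probability $g(x,C_z,x')$. We stop on reaching $Z_i$.

*Reveal* finds the smallest vertex of $F_i$ in the interior of a gap $(a,A,b)$. Let $v_1<v_2<\cdots$ be the vertices of $F_i$ and let $A_t=A\setminus\{v_1,\dots,v_t\}$. Draw $u$ uniformly from $(0,g(a,A,b)]$, and find by binary search the least $t$ with $g(a,A_t,b)<u$. This takes $O(\log n)$ solves on subsets of $A$.

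If there is no such $t$, the region becomes $A\setminus F_i$. Otherwise the *outcome* is $v_t$, and the gap is replaced by $(a,A_t,v_t)$ and $(v_t,A_t,b)$. The cycles between the first and last visits to $v_t$ are never generated.

**Algorithm 1: ASRS**

*Initialization*

1. Set $Z_0=\{r\}$ and $j=0$.
2. For each *stage* $s=2^\lambda,2^{\lambda-1},\dots,1,\frac12$, set $U=V$. Then, for $q=2^{-\lambda},\dots,\frac12,1$:
   - Estimate $\mu_j(v)$ within a factor $2$ for all $v\notin Z_j$.
   - Delete from $U$ the vertices of $Z_j$ and those whose estimate is below $s$.
   - Put each vertex of $U$ into $F_j$ independently with probability $q$, and increase $j$ by one.
3. Compute the cores and halos.

*Main loop.* Start from the empty configuration. For rounds $i=0,\dots,J-1$:

4. Localize every gap.
5. For each $v\in F_i$, add a leaf $v^*$ and generate its path.
6. Reveal every gap.
7. For $v\in F_i$ in increasing order, perform Splice$(v)$ using the markers. Then Reveal each surviving gap that was created by a Reveal with outcome $v$.
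8. Delete the leaves.

After the last round, output the parents.

## V. Analysis of Correctness and Running Time

In the *ideal run* of ASRS, the solves of the main loop are exact. We first bound their total size.

**Theorem 1.** *In the ideal run, w.h.p. the sets on which the main loop makes solves have total volume $\tilde O(m)$, counted with multiplicity.*

The proof uses Wilson's theorem and five further lemmas.

**Lemma 1** (Wilson [4]). *Consider a finite Markov chain that reaches $r$ from every state. Begin with the tree $\{r\}$ and take the states in any fixed order. From each, run an independent walk until it meets the tree, and add its loop-erasure to the tree. The resulting arborescence has probability proportional to the product of its transition probabilities.*

**Lemma 2.** *Suppose $Z$ contains a leaf attached to $v\notin Z$. Then Splice$(v)$ maps $\nu_Z$ to $\nu_{Z\cup\{v\}}$.*

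*Proof.* Fix a $(Z\cup\{v\})$-configuration $\omega'$. Let $Y$ be the set of children of $v$, which contains the leaf. For $z\in Y$, let $T_z$ consist of $z$ and its descendants, and let $T_0$ be the rest of $Z$. The path $\omega'_v$ ends in $T_0$.

A preimage of $\omega'$ agrees with $\omega'$ on $Z\setminus Y$. For $z\in Y$, its path is $\omega'_z$ followed by a path $\sigma_z$ from $v$ that stops on first reaching $Z$. The weights of the possible $\sigma_z$ sum to one, so we may regard the $\sigma_z$ as independent walks.

Define $f:Y\to Y\cup\{0\}$ by the rule that $\sigma_z$ ends in $T_{f(z)}$. Let $p_y$ be the probability that such a walk ends in $T_y$. The extended paths form a $Z$-configuration exactly when $f$ is a tree rooted at $0$. By the weighted Cayley formula, this has probability

$$\sum_{f\text{ a tree}}\ \prod_{z\in Y}p_{f(z)}=p_0\Big(p_0+\sum_{y\in Y}p_y\Big)^{|Y|-1}=p_0 .$$

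The donor is the smallest $z$ with $f(z)=0$, so it is determined by $f$. Given $f$, its continuation is a walk conditioned to end in $T_0$. The part of that walk after its last visit to $v$ equals $\omega'_v$ with probability $G_{V\setminus Z}(v,v)P(\omega'_v)/p_0$.

The preimages of $\omega'$ therefore have total weight $G_{V\setminus Z}(v,v)$ times the weight of $\omega'$. This factor does not depend on $\omega'$. ∎

Define the *reference process* as follows. For every $i$ and every $v\in F_i$, draw an independent walk $W_v$ from $v$, stopped at $Z_i$. Use it for the path of $v^*$, and apply the splices of Algorithm 1 to the complete paths. By Lemma 2, the configuration before round $i$ has law $\nu_{Z_i}$. Apart from the arc out of a leaf, every path in it is a contiguous part of some $W_v$.

**Lemma 3.** *The ideal run can be coupled with the reference process so that, before each round and after its step 5, the markers and gaps describe the reference configuration. The two processes have the same output.*

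*Proof.* Draw the walks first, and let each operation read its outcome from them. We claim that, given everything read so far, the current gaps are independent and have their bridge laws.

Fix an outcome of Localize. Concatenation is a bijection from the product of the path sets of the new gaps to the set of paths with that outcome, and it multiplies weights. The same holds for the generation of a leaf's path. It also holds for Reveal, where an outcome $v_t$ contributes one more factor, namely the cycles at $v_t$ inside $A_{t-1}$. So each outcome has the probability used by the algorithm, and the claim is preserved.

Cycles omitted at $v$ contain no smaller vertex of $F_i$, so they do not affect earlier splices. If they are still present at Splice$(v)$, they lie in an SB2 and are discarded. At that time every gap with a nonempty region comes from a Reveal that either found nothing or had outcome at least $v$. Hence no region contains $v$, and the markers determine the splice. ∎

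**Lemma 4.** *The initialization can be performed in time $\tilde O(m)$ so that, w.h.p., $Z_J=V$, (1) and (2) hold, and for all $j$ and $x\notin Z_j$,*

$$\sum_{z\in F_j}H_j(x,z)\le K,\qquad\sum_{z\in F_j}H_j(z,x)\le K.\tag{3}$$

*Proof.* *Estimates.* We estimate the diagonal of $G_j$ by the method of [19], in its directed form [17]. One solve gives $\pi^{\mathsf T}\approx\mathbf 1^{\mathsf T}G_j$ with $\pi>0$ and $\pi^{\mathsf T}(I-P_{V\setminus Z_j})\ge0$. The matrix $L=\mathrm{diag}(\pi)(I-P_{V\setminus Z_j})$ then has nonnegative row sums $\rho_u$ and column sums $\rho'_u$. With sums over $V\setminus Z_j$,

$$y^{\mathsf T}Ly=\tfrac12\sum_{u,v}\pi(u)P(u,v)(y_u-y_v)^2+\tfrac12\sum_u(\rho_u+\rho'_u)y_u^2=\|\Gamma y\|^2,$$

where $\Gamma$ has $O(m)$ nonzero entries. Taking $y=L^{-1}e_v$ gives

$$G_j(v,v)=\pi(v)\,\|\Gamma L^{-1}e_v\|^2 .$$

A Johnson–Lindenstrauss projection with $\tilde O(1)$ rows estimates all these values with relative error $\varepsilon/64$, at one solve per row. Since $\mu_j(v)=(\mathbf 1^{\mathsf T}G_j)(v)/G_j(v,v)$, this also gives the estimates in step 2.

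*Levels.* The value $\mu_j(v)$ does not increase with $j$. A vertex left unselected by stage $s$ was deleted from $U$ with an estimate below $s$, so its value stays below $2s$ afterwards. Consequently, whenever $F_j$ is drawn in stage $s$,

$$\mu_j(x)\le4s\ \ (x\notin Z_j),\qquad\mu_j(z)\ge s/2\ \ (z\in U).\tag{4}$$

In the last stage no estimate is below $s$, so $Z_J=V$.

Consider a step with density $q$, and let $\ell=\lceil2c'\ln N/q\rceil$ for a large constant $c'$. Let $R$ be the number of distinct vertices of $U$ that a walk visits before $Z_j$. We claim that, w.h.p., $\Pr_x(R\ge\ell)\le n^{-2}$ for all $x$.

In the first step of a stage this is trivial, since $\ell>n$. Otherwise $F_{j-1}$ was drawn with density $q/2$ from a set $U'\supseteq U$. A fixed trajectory has $R\ge\ell$ only if its first $\ell$ distinct vertices in $U'$ all missed $F_{j-1}$. This has probability at most $(1-q/2)^\ell\le N^{-c'}$. Averaging over trajectories, and applying Markov's inequality and a union bound, proves the claim.

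It follows that $\sum_{z\in U}H_j(x,z)=\mathbb E_xR\le\ell+1$. By the strong Markov property,

$$\sum_{z\in U}\mu_j(z)H_j(z,x)\le\sum_y\mathbb E_y\big[R;\ x\text{ is visited before }Z_j\big]\le\ell\mu_j(x)+1 .$$

With (4) and $\mu_j(x)\ge1$, this gives $\sum_{z\in U}H_j(z,x)\le8(\ell+1)$. Each sum in (3) is thus a sum of independent terms in $[0,1]$ with mean at most $8q(\ell+1)=O(\log N)$. The Chernoff bound gives (3).

*Cores and halos.* Consider a nonnegative vector with at most $n$ entries and sum $O(K)$. The Count-Min sketch with dyadic search [20] records its sums over $\tilde O(1)$ random subsets, chosen independently of the vector. From these it recovers w.h.p., in time $\tilde O(1)$, a sparse vector with entrywise error at most $\varepsilon/32$. Each estimate is a minimum of recorded sums, so errors of size $N^{-c}$ in those sums are harmless.

Apply this to $(H_j(x,z))_{z\in F_j}$ and $(H_j(z,x))_{z\in F_j}$, with the diagonal of $G_j$ replaced by its estimates. One solve yields a given subset sum for all $x$ at once. So $\tilde O(1)$ solves determine all these entries within $\varepsilon/16$. Put $x$ in $B_z$ if both estimates are at least $\varepsilon$. Put $x$ in $C_z$ if the estimate of $H_j(x,z)$ is at least $\varepsilon/8$. Then (1) and (2) hold. ∎

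From now on we fix an initialization with these properties. By (2) and (3), each vertex lies in at most $16KJ/\varepsilon$ halos, so

$$\sum_z\mathrm{vol}(C_z)\le16KJm/\varepsilon.\tag{5}$$

A *sojourn at $z$* is a maximal stretch of a path that stays in $C_z$, provided that the stretch meets $B_z$.

**Lemma 5.** *Let $z$ be the anchor of some vertex in round $i$. From any start, a walk stopped at $Z_i$ makes at most $16/\varepsilon^2$ sojourns at $z$ in expectation.*

*Proof.* Let $z\in F_j$ be the anchor of $x$. For $i\le l<j$, the vertex $x$ lies in no core of a vertex of $F_l$. Decomposing at the first visit to $Z_l$, and using (1) and (3), we get

$$1-\frac{G_{l+1}(x,x)}{G_l(x,x)}\le\sum_{y\in F_l}H_l(x,y)H_l(y,x)\le4\varepsilon K=\frac1{2J}.$$

Hence $G_j(x,x)\ge G_i(x,x)/2$.

Run a walk from $z$ until $Z_i$, and cut it at its visits to $Z_j$. Let $\beta$ be the expected number of pieces that contain $z$. The strong Markov property at the first visit to $z$ in each piece gives $G_i(z,z)=\beta G_j(z,z)$. It also gives

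$$G_i(x,x)\ge G_i(z,x)\ge\beta H_j(z,x)G_j(x,x)\ge\frac{\beta\varepsilon}{4}\,G_i(x,x).$$

Thus $G_i(z,z)\le(4/\varepsilon)G_j(z,z)$.

Now let $y\in B_z$, and let $y'$ be the first vertex outside $C_z$ on a walk from $y$. By (1) and (2),

$$G_{C_z}(y,z)=G_j(y,z)-\mathbb E\,G_j(y',z)\ge\frac\varepsilon4\,G_j(z,z)\ge\frac{\varepsilon^2}{16}\,G_i(z,z).$$

Each sojourn, from its first visit to $B_z$, therefore contributes at least this many expected visits to $z$. The whole walk makes at most $G_i(z,z)$ such visits in expectation, and the lemma follows. ∎

**Lemma 6.** *W.h.p., for every $i$ and $z\notin Z_i$, at most $32KJ/\varepsilon^2$ paths meet $B_z$ after step 5 of round $i$.*

*Proof.* Let $X$ be the number of paths that visit $z$ itself. For the sake of the argument, attach one more leaf to $z$ and apply Splice$(z)$. Then $z$ has $X+1$ children.

By Lemma 2, the parents now form a random arborescence of the chain watched only on $Z_i$, the leaves and $z$. Generate that arborescence by Lemma 1, in the order $F_0,\dots,F_{i-1}$, then the leaves, then $z$. Each walk adds at most one child to $z$, and only if it visits $z$. The walk from $z$ adds none. A walk from $u\in F_l$, or from its leaf when $l=i$, stops no later than its first visit to $Z_l$.

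So $X$ is stochastically dominated by a sum of independent indicators with mean

$$\sum_{l\le i}\ \sum_{u\in F_l}H_l(u,z)\le KJ .$$

By the Chernoff bound, $X\le2KJ$ w.h.p.

Let $X'$ be the number of paths that meet $B_z$. Condition on all parents, on which paths meet $B_z$, and on those paths up to their first visits to $B_z$. Their remainders are independent. Each is a walk from some $x\in B_z$, conditioned to enter $Z_i$ at a given vertex. Let $\phi(\cdot)$ be the probability of entering there, as a function of the start. Since $\phi(z)\ge H_i(z,x)\phi(x)$, the remainder visits $z$ with probability

$$H_i(x,z)\,\frac{\phi(z)}{\phi(x)}\ge H_i(x,z)H_i(z,x)\ge\frac{\varepsilon^2}4 .$$

Here we used (1) and the fact that $H_i\ge H_j$ for $j\ge i$. If $X'>32KJ/\varepsilon^2$, then $X>2KJ$ with conditional probability at least $1/2$. Hence $\Pr(X'>32KJ/\varepsilon^2)\le2\Pr(X>2KJ)$. A union bound over $i$ and $z$ finishes the proof. ∎

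*Proof of Theorem 1.* For a walk stopped at $Z_i$, consider its number of steps, its number of distinct vertices in $F_i$, and its number of sojourns at a given anchor of round $i$. From any start, their means are at most $\tau$, $K$ and $16/\varepsilon^2$ respectively. By Markov's inequality and repeated restarting, any of these counts with mean bound $a$ exceeds $t\lceil2a\rceil$ with probability at most $2^{-t}$.

So, w.h.p., each $W_v$ has length $O(\tau\log N)$. Take a union bound over the starting positions in these walks, the rounds and the anchors. W.h.p., every stretch of every $W_v$ that avoids $Z_i$ has

- at most $k=O(K\log N)$ distinct vertices of $F_i$, and
- at most $D=O(\varepsilon^{-2}\log N)$ sojourns at each anchor of round $i$.

Assume these events and that of Lemma 6.

Let $S_i$ be the total volume of the regions after step 5 of round $i$, with $S_{-1}=0$. Each gap with a nonempty region at that time was created in step 4 or 5, from a marker with some anchor $z$. Call it *complete* if its right endpoint is outside $C_z$. A complete gap ends a sojourn at $z$, and different complete gaps end different sojourns. By Lemma 6 and (5), the halos of the complete gaps have total volume at most

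$$M=\frac{32KJ}{\varepsilon^2}\cdot D\cdot\frac{16KJm}{\varepsilon}=\tilde O(m).\tag{6}$$

An incomplete gap is the last part of an old gap, and its region is contained in the old region. Its right endpoint lies in $C_z$, and hence outside $Z_i$. In round $i-1$, Reveal created new right endpoints only in $F_{i-1}\subseteq Z_i$. Each gap counted in $S_{i-1}$ therefore has at most one descendant at the end of that round whose right endpoint is outside $Z_i$. It follows that

$$S_i\le S_{i-1}+M,\qquad\text{and so}\qquad S_i\le JM.$$

Next, follow one gap through steps 6 and 7, counting the two halves made by a Reveal as one piece until the corresponding splice. At most $k$ vertices of $F_i$ occur in its interior. A splice at one of them increases the number of surviving pieces by at most one, since only one SB3 is kept. So there are at most $k+1$ pieces at any time, and at most $(k+1)^2$ calls to Reveal.

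The solves in steps 6 and 7 thus have total volume $O((k+1)^2S_i\log n)$. In steps 4 and 5, the solves for $h$ have total volume at most $(k+1)S_{i-1}$, and the others have total volume $S_i$. Summing over the $J$ rounds proves the theorem. ∎

We can now state the main result.

**Theorem 2.** *Given $N\ge\max\{n,m,\tau,1/\delta\}$, ASRS can be implemented to run in time $m\cdot\mathrm{polylog}\,N$, with output within total variation distance $\delta$ of the target law.*

*Proof.* By Lemmas 2 and 3, the ideal run has exactly the target law whenever the initialization succeeds. It remains to account for bookkeeping and for the errors of the solver.

*Bookkeeping.* Store regions, halos and adjacency lists in search trees. We form $A\cap C_z$ by scanning the smaller set. This is charged to (6) for a complete gap, and to $\mathrm{vol}(A)$ for the last part of an old gap.

Each operation creates $O(1)$ markers per solve, so there are $\tilde O(m)$ markers in all. Keep each path in a balanced tree, and keep at each vertex a list of its markers. Keep the parents in a dynamic tree [21]. In Splice$(v)$, cut every member of $Y$ from its parent. A member is free exactly when its former parent is still connected to $r$. A splice then costs $\tilde O(1)$ for each marker at $v$ and each discarded marker. With Lemma 4 and Theorem 1, the total time is $\tilde O(m)$ w.h.p.

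*Precision.* Call an operation on a gap of weight $g$ *unlucky* if it creates a gap of weight below $gN^{-10}$, or a Localize marker $x$ with $h(x)<gN^{-10}$. For the generation of a leaf's path, take $g=1$ and $h=1$.

The paths between two given vertices, stopped at $r$, have total weight at most $\tau$. So a specified new gap of weight $g'$ appears with probability at most $\tau^2g'/g$, and a specified marker $x$ appears with probability at most $\tau h(x)/g$. An operation has $O(n^2)$ possible new gaps, so it is unlucky with probability $O(N^{-6})$. With probability at least $1-N^{-4}$, none of the $\tilde O(m)$ operations is unlucky.

Each gap arises from a leaf's path through at most $J(k+2)$ operations. Every random choice is therefore made among weights whose total is at least

$$\eta=N^{-10(J(k+2)+2)}.$$

Run the solver with $\xi=\eta N^{-20}$, so that $\log(1/\xi)=\tilde O(1)$. Each computed weight has error $O(n\tau\xi)$, and negative values are replaced by zero. A choice has at most $n+1$ outcomes. It can thus be coupled to the ideal choice except with probability $O(n^2\tau\xi/\eta)=O(N^{-17})$. This includes the binary search, whose answer changes only if $u$ is within the error of one of the values $g(a,A_t,b)$.

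Stop the algorithm and return an arbitrary arborescence if it exceeds its time bound or cannot continue. The failure probabilities above sum to less than $1/N\le\delta$. ∎

Theorem 2 requires a bound on $\tau$. The algorithm can find one itself.

**Theorem 3.** *With no prior knowledge of $\tau$, an arborescence can be sampled within total variation distance $\delta$ in expected time $m\cdot\mathrm{polylog}(m\tau/\delta)$.*

*Proof.* Let $A=V\setminus\{r\}$. Start with $N$ equal to $\max\{n,m,1/\delta\}$, or the required absolute constant if that is larger. Run the solver for $y\approx G_A\mathbf 1$ with $\xi=N^{-2}$, allowing it the time it would need if $\tau\le N$. Accept if $(I-P_A)y\ge\frac12\mathbf 1$ and $\|y\|_\infty\le N/2$. Otherwise square $N$ and repeat.

Since $G_A\ge0$, acceptance implies $G_A\mathbf 1\le2y$, and hence $\tau\le N$. We may then apply Theorem 2. Once $N\ge4\tau$, a trial is accepted with probability at least $1-N^{-2}$. Squaring $N$ multiplies the time bound by only a constant, so the expected time is as stated. ∎

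## VI. Applications

We now apply Theorem 2 to two problems in which $\tau$ is always polynomial.

### A. Eulerian Digraphs and Euler Tours

Consider a connected digraph with integer weights of total $W$, in which the in-weight and out-weight agree at every vertex. Let $T_u$ be the hitting time of $u$. The stationary law is proportional to the out-weights, so the formula for the mean return time gives

$$\sum_vw(u,v)\,(1+\mathbb E_vT_u)=W .$$

Thus $\mathbb E_vT_u\le W$ for every arc $(u,v)$. Summing along a path from $r$ to any vertex shows that $\tau\le nW$. Theorem 2 therefore samples arborescences of Eulerian digraphs in time $m\cdot\mathrm{polylog}(W/\delta)$.

Now take an Eulerian directed multigraph with $m$ arcs. By the BEST bijection [22], an Euler tour from $r$ corresponds to an arborescence of last exits, together with an ordering of the remaining outgoing arcs at each vertex. To sample the arborescence, ignore loops, merge parallel arcs into weights, and afterwards choose uniformly among parallel arcs. Then choose the orderings uniformly.

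This gives a tour within distance $\delta$ of uniform in time $m\cdot\mathrm{polylog}(m/\delta)$, improving on the $\tilde O(m^{3/2})$ bound of [14].

### B. Shuffling a Sequence with Fixed Transition Counts

Given a sequence of length $m$, we seek a uniformly random sequence with the same first symbol and the same number of occurrences of each ordered pair of adjacent symbols [10]. This is the conditional law of the data under every Markov model, so it serves as a null distribution for tests.

These sequences correspond to the Euler trails of the transition multigraph, each to the same number of trails. Take the last symbol as the root, and add an arc from it to the first symbol. The graph becomes Eulerian, and its arborescences toward the root are unchanged. Sample one as above, remove the added arc, and order the remaining outgoing arcs uniformly. This produces a shuffle within distance $\delta$ of uniform in time $m\cdot\mathrm{polylog}(m/\delta)$, for an alphabet of any size.

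## VII. Conclusion

ASRS samples a random arborescence in time nearly linear in the number of arcs and polylogarithmic in the hitting time of the root. In particular, it samples directed Euler tours, and arborescences of Eulerian digraphs with polynomially bounded integer weights, in nearly linear time. It rests on splicing at a regeneration state, which preserves the target law, and on an order of the vertices in which few paths share any region.

The result has limits. The output is approximate, the power of the logarithm is large, and we have not implemented the algorithm. In a general digraph $\tau$ can also be exponential in $n$, and then our bound is not nearly linear. The solvers we use have the same dependence on $\log\tau$, and whether it can be removed remains open.
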